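\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sph}{\mathcal{S}_{n-1}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{The query complexity of second-order stationarity\\ under the Hadamard parametrization of the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The substitution $x=z\odot z$ turns the minimization of $f$ over the simplex in $\R^n$ into a smooth problem on the unit sphere. Li, McKenzie and Yin find an $\eps$-second-order stationary point of that problem with $O(\log^4 n/\eps^2)$ gradient evaluations. We determine how far this can be improved when $f$ has a bounded gradient and a bounded, Lipschitz Hessian. For small $\eps$ and every $n\ge\log^3(1/\eps)$, the optimal number of oracle queries is
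\[
\Theta\Big(\eps^{-3/2}\min\Big\{1,\frac{\log n}{\log(1/\eps)}\Big\}^{3/2}\Big).
\]
The lower bound holds for randomized algorithms that see all derivatives of $f$. The upper bound is attained by a deterministic algorithm that sees only values and gradients. Thus neither Hessians nor randomness save more than a constant factor of queries. We also give a deterministic quasi-Newton method that needs $O(\eps^{-3/2})$ gradients in every dimension. All bounds count queries, not arithmetic operations.
\end{abstract}

\section{Introduction}

Let $\Delta_n=\{x\in\R^n: x\ge0,\ \sum_i x_i=1\}$, with $n\ge2$, and consider
\begin{equation}
\operatorname*{minimize}_{x\in\Delta_n}\ f(x). \tag{$\mathrm{P}_\Delta$}\label{P}
\end{equation}
We do not assume convexity. We assume that $f$ belongs to the class $\F$ of twice continuously differentiable functions on $\R^n$ with
\begin{equation}\label{class}
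\|\nabla f(x)\|_\infty\le1,\qquad \|\nabla^2f(x)\|\le1,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|\qquad (x,y\in\Delta_n).
\end{equation}
Any other common bound reduces to this one by rescaling $f$. The \emph{Hadamard parametrization} $x=z\odot z$, that is $x_i=z_i^2$, replaces \eqref{P} by
\begin{equation}
\operatorname*{minimize}_{z\in\Sph}\ g(z):=f(z\odot z), \tag{$\mathrm{P}_{\mathcal S}$}\label{S}
\end{equation}
where $\Sph$ is the unit sphere.

Li, McKenzie and Yin \cite{LMY} proved that the second-order KKT points of the two problems correspond. They then applied perturbed Riemannian gradient descent \cite{CB19,SFF} to \eqref{S}. With high probability, $O(\log^4n/\eps^2)$ iterations produce an \emph{$\eps$-second-order stationary point}: the Riemannian gradient has norm at most $\eps$, and the Riemannian Hessian has no eigenvalue below about $-\sqrt\eps$.

That guarantee holds for all sufficiently smooth functions on the sphere. It makes no use of the fact that $g$ comes from the simplex. We ask what is possible when this fact is used, and we answer up to constant factors.

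\begin{theorem*}[informally stated]
Let $\eps$ be small, let $n\ge\log^3(1/\eps)$, and put
\[
\omega:=\min\Big\{1,\frac{\log n}{\log(1/\eps)}\Big\}.
\]
For $f\in\F$, a deterministic first-order algorithm finds an $\eps$-second-order stationary point of \eqref{S} with $O(\omega^{3/2}\eps^{-3/2})$ queries.

Every randomized algorithm needs $\Omega(\omega^{3/2}\eps^{-3/2})$ queries on some $f\in\F$, even if a query reveals all local information about $f$.
\end{theorem*}

So the exponent $2$ becomes $3/2$. The factor $\log^4n$ becomes one that grows like $\log^{3/2}n$ until $n$ reaches $1/\eps$, and is constant afterwards.

The upper bound is perhaps unexpected, because for general Hessian-Lipschitz functions on Euclidean space the best dimension-free gradient complexity is $\eps^{-7/4}$ \cite{Zhou,Zhang}. The reason for it is that the only part of the Hessian of $g$ not determined by $\nabla f$ is $\diag(z)\nabla^2f\diag(z)$. The trace of such a matrix is a weighted \emph{average} of $n$ numbers rather than a sum. This lets us maintain the entire Riemannian Hessian, to the accuracy that cubic regularization needs, at an amortized cost of $O(1)$ gradients per step.

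The lower bound must overcome two features of the problem. The simplex is too small to contain the usual hard instances, and the gradient of $g$ is nearly blind to coordinates of small mass. We build a recursive instance that reuses the same coordinates many times, with a different length scale at each level of the recursion. The factor $\omega^{3/2}$ is the cube of the largest Euclidean separation at which $\mathrm{poly}(1/\eps)$ points fit in $\Delta_n$.

Our results concern queries only. The method of Section~\ref{sec:track}, which is already optimal for $n\ge1/\eps$, uses dense linear algebra. The initialization of Section~\ref{sec:init}, which gains the factor $\omega^{3/2}$, solves nonconvex quadratic programs globally, and we do not claim that it is practical.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, $1_n$ for the all-ones vector, and $t_+=\max\{t,0\}$. Logarithms are to base $2$, and $\ell:=\log(1/\eps)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

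\paragraph{Oracles}
A \emph{first-order query} at $x\in\Delta_n$ returns $f(x)$ and $\nabla f(x)$. A \emph{local query} at any $x\in\R^n$ returns the germ of $f$ at $x$, and in particular every derivative that exists there. Our algorithms use first-order queries. Our lower bound allows local queries.

\section{Prior and Related Work}

\paragraph{Hadamard parametrization}
The landscape results of \cite{LMY} have counterparts for general smooth lifts \cite{LKB} and for polyhedra \cite{TT}. Ding and Wright \cite{DW} relate approximate second-order points of squared-variable formulations to those of the original problem. Lemma~\ref{lem:kkt} is a simple statement of this kind. We know of no earlier query lower bound for \eqref{S}.

\paragraph{Upper bounds}
Momentum improves the randomized gradient complexity on manifolds to $\tilde O(\eps^{-7/4})$ \cite{CB23}. With exact Hessians, cubic regularization takes $O(\eps^{-3/2})$ steps \cite{NP,ABBC}, and our outer loop is that method. In $\R^n$, gradient methods can beat the exponent $7/4$ at a polynomial price in the dimension: $O(n^{1/4}\eps^{-13/8})$ queries \cite{JMP}, and $O(n+n^{1/3}\eps^{-3/2})$ up to logarithms \cite{ABSZ}, which were removed in \cite{MP}. For Hessians of bounded nuclear norm, Liu et al.\ \cite{Liu} obtain $\tilde O(\eps^{-5/3})$.

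Rank-one updates in greedily chosen directions, a trace potential, and an enlargement of the estimate after each step all come from greedy quasi-Newton methods \cite{RN,LYZ}. We keep estimates from both sides and weight the trace by the current point of the simplex. The weighting removes the dimension.

\paragraph{Lower bounds}
Carmon et al.\ \cite{CDHS1} proved an $\Omega(\eps^{-3/2})$ bound for unconstrained problems with Lipschitz Hessian. For first-order methods the bound $\Omega(\eps^{-12/7})$ of \cite{CDHS2} was raised to $\Omega(\eps^{-7/4})$ in \cite{Zhou,Zhang}. We borrow from \cite{CDHS1} the idea of a chain in which finding one hidden vector uncovers the next. Their chain ends at distance of order $\eps^{-1/4}$ from its start, so it does not fit in $\Delta_n$. Wu et al.\ \cite{Wu} give Euclidean lower bounds in logarithmic dimension. In such dimensions Theorem~\ref{thm:warm} solves \eqref{S} with $o(\eps^{-3/2})$ queries.

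\paragraph{Bounded domains}
Searching a grid before descending goes back to Vavasis \cite{Vav}; see also \cite{BM}. The closest result to ours is that of Sun and Bao \cite{SB}. For Hessian-Lipschitz functions on $[0,1]^d$, with $d\ge3$ fixed, they show that the deterministic second-order query complexity of first-order stationarity is $\Theta_d(\eps^{-3(d-1)/(2d+4)})$. The randomized version is studied in \cite{RandBox}. Our dimension grows with $1/\eps$ and our constants are absolute. Our instance is similar in spirit to Whitney's function that is not constant on an arc of critical points \cite{Whi}.

\section{Riemannian Optimization}

For $z\in\Sph$ and $x=z\odot z$ put
\[
\lambda=\ip{x}{\nabla f(x)},\qquad \beta=\nabla f(x)-\lambda1_n,\qquad Z=\diag(z),\qquad P=I-zz^\top .
\]
The Riemannian gradient and Hessian are \cite{LMY}
\begin{equation}\label{riem}
\grad g(z)=2z\odot\beta,\qquad \Hess g(z)=P\big(2\diag(\beta)+4Z\nabla^2f(x)Z\big)P .
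\end{equation}
We regard $\Hess g(z)$ as an $n\times n$ matrix that annihilates $z$.

\begin{definition}
A point $z\in\Sph$ is an \emph{$\eps$-second-order stationary point} ($\eps$-SOSP) of \eqref{S} if
$\|\grad g(z)\|\le\eps$ and $\Hess g(z)\succeq-\sqrt\eps\,I$.
\end{definition}

In \cite{LMY} the second threshold is $\sqrt{\rho\eps}$, where $\rho$ is a Hessian Lipschitz constant for the pullbacks of $g$. On $\F$ we may take $\rho$ to be an absolute constant, so the difference affects only constants.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $\rho\ge1$ such that for all $f\in\F$, $z\in\Sph$ and $d\perp z$, the point $z'=(z+d)/\|z+d\|$ satisfies
\begin{subequations}
\begin{align}
g(z')&\le g(z)+\ip{\grad g(z)}{d}+\tfrac12\ip{d}{\Hess g(z)d}+\tfrac\rho6\|d\|^3,\label{sa}\\
\|\grad g(z')\|&\le(1+\|d\|^2)\big(\|\grad g(z)+\Hess g(z)d\|+\tfrac\rho2\|d\|^2\big),\label{sb}\\
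\|\Hess g(z')-\Hess g(z)\|&\le\rho\|d\|.\label{sc}
\end{align}
\end{subequations}
\end{lemma}

The proof is in Appendix~\ref{app:smooth}. Next we record what an $\eps$-SOSP says about \eqref{P}.

\begin{lemma}\label{lem:kkt}
Let $f\in\F$ and $0<\eps\le1$. If $z$ is an $\eps$-SOSP, then
\begin{equation}\label{kkt}
\sum_ix_i\beta_i^2\le\eps^2/4\qquad\text{and}\qquad \beta_i\ge-2\sqrt\eps\ \text{ for all } i.
\end{equation}
Moreover, $u^\top\nabla^2f(x)u\ge-\frac12\sqrt\eps\sum_{i:u_i\ne0}u_i^2/x_i$ whenever $1_n^\top u=0$ and $u$ is supported on $\{i:x_i\ge\eps\}$.
\end{lemma}

\begin{proof}
The first inequality is the gradient condition. Suppose $\beta_i<-2\sqrt\eps$. Then $x_i\le\eps/16$. The vector $d=e_i-z_iz$ is orthogonal to $z$ and has norm at most $1$. Since $\ip{\beta}{x}=0$, we have $\ip{\beta}{d\odot d}=\beta_i(1-2x_i)$. Also $z\odot d=z_i(e_i-x)$ has squared norm at most $2x_i$. Hence
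\[
\ip{d}{\Hess g(z)d}\le2\beta_i(1-2x_i)+8x_i\le-3\sqrt\eps,
\]
a contradiction. For the last claim apply the Hessian condition to $d_i=u_i/z_i$ (zero off the support of $u$), and note that $|\beta_i|\le\sqrt\eps/2$ when $x_i\ge\eps$.
\end{proof}

\section{Tracking the Hessian}\label{sec:track}

Call a pair $(A,B)$ of symmetric matrices a \emph{bracket at $x$} if
\[
-2I\preceq A\preceq\nabla^2f(x)\preceq B\preceq2I .
\]
We measure any pair by its \emph{width} $\Phi=\sum_ix_i(B-A)_{ii}$. The width of a bracket lies in $[0,4]$, whatever $n$ is. We use two operations.

\paragraph{Widening}
For $\theta\in[0,1]$ let
\[
W_\theta(A,B)=\big((1-\theta)A-2\theta I,\ (1-\theta)B+2\theta I\big).
\]
This adds $\theta(4-\Phi)$ to the width. Write $H=\nabla^2f(x)$. Then
\begin{equation}\label{widen}
-2I\preceq A\preceq H+\theta I\ \text{ and }\ H-\theta I\preceq B\preceq2I
\quad\Longrightarrow\quad W_\theta(A,B)\text{ is a bracket at }x.
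\end{equation}
Indeed $(1-\theta)(B-H)+\theta(2I-H)\succeq-\theta I+\theta I=0$, and $A$ is handled in the same way. The pair $W_1(A,B)$ is always a bracket.

\paragraph{Probing}
Fix $\delta\in(0,1]$ and put $t=\delta/24$. Let $d\perp z$ be a unit vector, let $s=z\odot d$, and suppose that $a:=s^\top(B-A)s>\delta$. A \emph{probe along $d$} queries the gradient at
\[
x'=\frac{(z+td)\odot(z+td)}{1+t^2}\in\Delta_n,
\]
computes
\[
y=\frac{1+t^2}{2t}\big(\nabla f(x')-\nabla f(x)\big),\qquad u_A=y-As,\qquad u_B=Bs-y,
\]
and replaces $(A,B)$ by
\[
W_{\delta/64}\Big(A+\frac{u_Au_A^\top}{2a},\ B-\frac{u_Bu_B^\top}{2a}\Big).
\]

\begin{lemma}\label{lem:probe}
A probe turns a bracket at $x$ into a bracket at $x$, and reduces its width by at least $\delta/8$.
\end{lemma}

\begin{proof}
We have $(1+t^2)(x'-x)=2ts+t^2(d\odot d-x)$, with $\|s\|\le1$ and $\|d\odot d-x\|\le\sqrt2$. So $\|x'-x\|\le3t/(1+t^2)$. By Taylor's theorem, the error $e=y-Hs$ satisfies
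\[
\|e\|\le\frac{t}{\sqrt2}+\frac{1+t^2}{4t}\|x'-x\|^2\le3t=\frac\delta8 .
\]
Let $E=B-H\succeq0$. As $s^\top Es\le a$, the Cauchy--Schwarz inequality gives $(Es)(Es)^\top\preceq aE$. Since $u_B=Es-e$,
\[
\frac{u_Bu_B^\top}{2a}\preceq\frac{(Es)(Es)^\top+ee^\top}{a}\preceq E+\frac\delta{64}I .
\]
Thus $B-u_Bu_B^\top/(2a)\succeq H-\frac\delta{64}I$. Likewise $A+u_Au_A^\top/(2a)\preceq H+\frac\delta{64}I$. By \eqref{widen}, the result of the probe is a bracket.

Since $u_A+u_B=(B-A)s$, the two rank-one terms reduce the width by
\[
\frac{\|z\odot u_A\|^2+\|z\odot u_B\|^2}{2a}\ge\frac{\|z\odot(B-A)s\|^2}{4a}\ge\frac{\ip{d}{z\odot(B-A)s}^2}{4a}=\frac a4>\frac\delta4 .
\]
The width is then at least $-\delta/32$, so widening adds at most $6\delta/64$. The net reduction exceeds $\delta/8$.
\end{proof}

Algorithm~\ref{alg}, which we call HadQN, combines these operations with cubic regularization.

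\begin{algorithm}[h]
\caption{HadQN for \eqref{S}}\label{alg}
\textbf{Input}: initial point $x^0\in\Delta_n$, tolerance $\eps\in(0,1]$
\begin{algorithmic}[1]
\STATE $z^0=\sqrt{x^0}$ (entrywise), \ $(A,B)=(-2I,2I)$, \ $\delta=\sqrt\eps/(8\rho)$
\FOR{$k=0,1,2,\ldots$}
\STATE query $\nabla f(x^k)$
\WHILE{some unit vector $d\perp z^k$ has $(z^k\odot d)^\top(B-A)(z^k\odot d)>\delta$}
\STATE probe along $d$
\ENDWHILE
\STATE let $M_k$ be the Hessian in \eqref{riem} at $z^k$, with $B$ in place of $\nabla^2f(x^k)$
\STATE let $d^k$ minimize $\ip{\grad g(z^k)}{d}+\frac12\ip{d}{M_kd}+\frac\rho3\|d\|^3$ over $d\perp z^k$
\STATE $z^{k+1}=(z^k+d^k)/\|z^k+d^k\|$, \ $x^{k+1}=z^{k+1}\odot z^{k+1}$
\STATE \textbf{if} $\|d^k\|\le\delta$ \textbf{then return} $z^{k+1}$
\STATE $(A,B)\gets W_\theta(A,B)$ with $\theta=\min\{1,\|x^{k+1}-x^k\|_1\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:qn}
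Let $f\in\F$, $0<\eps\le1$ and $f(x^0)-\min_{\Delta_n}f\le D$. Then HadQN returns an $\eps$-SOSP of \eqref{S} after at most $C(D\eps^{-3/2}+\eps^{-1/2})$ gradient queries, all in $\Delta_n$.
\end{theorem}

\begin{proof}
By \eqref{class}, \eqref{widen} and Lemma~\ref{lem:probe}, the pair $(A,B)$ is a bracket at $x^k$ throughout lines 3--7, and each while loop ends. When it ends,
\begin{equation}\label{sandwich}
0\preceq M_k-\Hess g(z^k)\preceq4\delta I .
\end{equation}

We first count queries. The minimum in line 8 is at most $0$, so \eqref{sa} and \eqref{sandwich} give $g(z^{k+1})\le g(z^k)-\|d^k\|^3/6$. Every iteration that does not return has $\|d^k\|>\delta$. Hence there are at most $6D/\delta^3$ such iterations, and their step lengths sum to at most $6D/\delta^2$. Also
\[
\|x^{k+1}-x^k\|_1\le\|z^{k+1}+z^k\|\,\|z^{k+1}-z^k\|\le2\|d^k\|.
\]
The diagonal entries of $B-A$ lie in $[0,4]$. So changing the weights from $x^k$ to $x^{k+1}$ adds at most $4\|x^{k+1}-x^k\|_1$ to the width, and line 11 adds at most as much again. The width therefore starts at $4$, gains at most $96D/\delta^2$ in total, and stays nonnegative. By Lemma~\ref{lem:probe} there are at most $32/\delta+768D/\delta^3$ probes. This proves the query bound.

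Now consider the last iteration, in which $\|d^k\|\le\delta$. The first- and second-order optimality conditions in line 8 give
\[
\grad g(z^k)+M_kd^k=-\rho\|d^k\|d^k,\qquad M_k\succeq-2\rho\|d^k\|I .
\]
By \eqref{sb} and \eqref{sandwich}, $\|\grad g(z^{k+1})\|\le2(\rho+4+\rho/2)\delta^2\le11\rho\delta^2\le\eps$. By \eqref{sc} and \eqref{sandwich}, $\Hess g(z^{k+1})\succeq-(2\rho+4+\rho)\delta I\succeq-\sqrt\eps\,I$.
\end{proof}

\begin{remark}
No such theorem holds for general smooth functions on the sphere, by a standard argument. Answer $n-2$ queries of a deterministic method with value and gradient zero, and take a unit vector $b$ orthogonal to the queries and the output. The function $-\ip{b}{z}^2$ agrees with all answers, and its Hessian at the output has the eigenvalue $-2$.
\end{remark}

\section{Selecting the Initial Point}\label{sec:init}

By \eqref{class}, we can always take $D=2$. When $n$ is small compared with $1/\eps$, a preliminary search gives a much smaller $D$.

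\begin{theorem}\label{thm:warm}
For all $n\ge2$ and $0<\eps\le1/2$, a deterministic algorithm finds an $\eps$-SOSP of \eqref{S} for every $f\in\F$ with at most $C\omega^{3/2}\eps^{-3/2}$ first-order queries.
\end{theorem}

\begin{proof}
If $n>\eps^{-1/2}$, then $\omega\ge1/2$ and Theorem~\ref{thm:qn} suffices. Otherwise put $k=\lfloor\ell/(2\log n)\rfloor\ge1$, so that $1/k\le4\omega$. Let $Y$ be the set of averages of $k$ vertices of $\Delta_n$, repetitions allowed. Then $|Y|\le n^k\le\eps^{-1/2}$. Every $x\in\Delta_n$ is within $k^{-1/2}$ of $Y$, by Maurey's argument \cite{Pis}: the average $y$ of $k$ independent vertices drawn with probabilities $x$ has $\E\|y-x\|^2\le1/k$.

For each $y\in Y$, use $n+1$ queries to obtain $f(y)$, $\nabla f(y)$ and
\[
u_i=k\big(\nabla f(y+(e_i-y)/k)-\nabla f(y)\big),\qquad i=1,\dots,n.
\]
By \eqref{class}, $\|u_i-\nabla^2f(y)(e_i-y)\|\le1/k$. For $x\in\Delta_n$ we have $x-y=\sum_ix_i(e_i-y)$. So the model
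\[
m_y(x)=f(y)+\ip{\nabla f(y)}{x-y}+\tfrac12\Big\langle x-y,\sum_ix_iu_i\Big\rangle
\]
differs from $f(x)$ by at most $\|x-y\|^3/6+\|x-y\|/(2k)$. This is at most $k^{-3/2}$ if $\|x-y\|\le k^{-1/2}$.

Minimize $m_y(x)$ over all $(y,x)\in Y\times\Delta_n$ with $\|x-y\|\le k^{-1/2}$, which needs no further queries. The resulting point $x^0$ has $f(x^0)-\min_{\Delta_n}f\le2k^{-3/2}\le16\omega^{3/2}$. Now run HadQN from $x^0$. The total number of queries is at most $2/\eps+C(\omega^{3/2}\eps^{-3/2}+\eps^{-1/2})$. Since $\omega\ge1/\ell$, the claim follows.
\end{proof}

\section{Landscape Analysis of a Hard Function}\label{sec:hard}

We now construct a hard function on Euclidean space. Section~\ref{sec:lower} places it in the simplex.

\paragraph{Variables and keys}
Fix $J\ge1$. For each level $j=1,\dots,J$, fix a \emph{codebook} $\K_j\subset\R^{n_j}$ such that
\begin{equation}\label{code}
|\K_j|=4^{j+3},\qquad \|\kappa\|\le6,\qquad \|\kappa-\kappa'\|\ge3\qquad(\kappa\ne\kappa'\in\K_j).
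\end{equation}
The variable $v$ has two blocks $v_j^1,v_j^2\in\R^{n_j}$ at each level. No constant in this section depends on $J$, on the $n_j$ or on the codebooks.

Take a complete binary tree with its root at level $J$ and its leaves at level $0$. A node $\nu$ at level $j\ge1$ has children $\nu0$ and $\nu1$, a \emph{switch key} $\kappa_\nu^1\in\K_j$, and an \emph{exit key} $\kappa_\nu^2\in\K_j$. Put
\[
q_\nu^i=\|v_j^i-\kappa_\nu^i\|^2\qquad(i=1,2),
\]
and say that $v$ \emph{hits} $\kappa_\nu^i$ if $q_\nu^i\le2$. All nodes of a level share the same two blocks.

\paragraph{Gates}
Let $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$, and $\psi'(q)=-140(q-1)^3(2-q)^3$ on $[1,2]$. This defines a $C^3$ function, and
\begin{equation}\label{gate}
\min\{\psi,1-\psi\}\le|\psi'|^{4/3}.
\end{equation}
Indeed, for $q\in[1,2]$ and $t=\min\{q-1,2-q\}$, the left side is at most $35t^4$, while $|\psi'|\ge17.5\,t^3$. Put $\alpha_\nu=\psi(q_\nu^1)$ and $\gamma_\nu=\psi(q_\nu^2)$. At a leaf put $\gamma_\nu=1$.

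\paragraph{The recursion}
Let $h(q)=q/(1+q)$ and
\[
\sigma_j=2^j/j^2,\qquad V_0=2,\qquad V_j=2V_{j-1}+3\sigma_{j+1}.
\]
Then $\sigma_{j+1}\ge\sigma_j/2$ and $V_j/2^j\le2+6\sum_{i\ge2}i^{-2}\le6$. At a leaf set $G_\nu(v;\tau)=\tau$. At a node of level $j\ge1$ set
\begin{equation}\label{rec}
\begin{aligned}
G_\nu(v;\tau)&=\gamma_\nu\tau+(1-\gamma_\nu)U_\nu,\\
U_\nu&=2\sigma_{j+1}+\alpha_\nu\,G_{\nu1}\big(v;\sigma_jh(q_\nu^2)\big)+(1-\alpha_\nu)\Big[V_{j-1}+\sigma_{j+1}+G_{\nu0}\big(v;\sigma_jh(q_\nu^1)\big)\Big].
\end{aligned}
\end{equation}
By induction, $G_\nu$ depends only on the blocks of level at most $j$, and $0\le G_\nu\le V_j$ for $0\le\tau\le\sigma_{j+1}$. Also
\begin{equation}\label{affine}
G_\nu(v;\tau)=G_\nu(v;0)+\gamma_\nu\tau .
\end{equation}
Informally, solving the subproblem $\nu0$ uncovers a slope toward the switch key. Reaching that key replaces $\nu0$ by a fresh subproblem $\nu1$ in the same variables. Solving $\nu1$ uncovers a slope toward the exit key. Finally, define
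\[
G(v)=G_{\mathrm{root}}(v;0),\qquad F(v)=G(v)+\sum_{j=1}^J\sum_{i=1}^2 2^j\big(\|v_j^i\|-6\big)_+^3 .
\]

\paragraph{The gradient}
Define weights by $\pi_{\mathrm{root}}=1$ and
\[
\pi_{\nu0}=\pi_\nu(1-\gamma_\nu)(1-\alpha_\nu),\qquad \pi_{\nu1}=\pi_\nu(1-\gamma_\nu)\alpha_\nu .
\]
The weights on each level sum to at most $1$. Treat the $q_\nu^i$ as independent variables and let $b_\nu^i=\partial G/\partial q_\nu^i$. With the arguments of all functions as in \eqref{rec}, a node of level $j$ has
\begin{equation}\label{coef}
\begin{aligned}
b_\nu^1&=\pi_\nu(1-\gamma_\nu)\Big[|\psi'(q_\nu^1)|\big(V_{j-1}+\sigma_{j+1}+G_{\nu0}-G_{\nu1}\big)+(1-\alpha_\nu)\gamma_{\nu0}\sigma_jh'(q_\nu^1)\Big],\\
b_\nu^2&=\pi_\nu\Big[|\psi'(q_\nu^2)|\big(U_\nu-\tau\big)+(1-\gamma_\nu)\alpha_\nu\gamma_{\nu1}\sigma_jh'(q_\nu^2)\Big].
\end{aligned}
\end{equation}
The two factors in parentheses that follow $|\psi'|$ lie in $[\sigma_j/2,V_j]$. Hence $0\le b_\nu^i\le C2^j\pi_\nu$, and
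\begin{equation}\label{gradF}
\nabla_{v_j^i}F=2\sum_{\nu\text{ at level }j}b_\nu^i\,(v_j^i-\kappa_\nu^i)+3\cdot2^j\big(\|v_j^i\|-6\big)_+^2\frac{v_j^i}{\|v_j^i\|},
\end{equation}
where the last term is zero for $\|v_j^i\|\le6$.

The next lemma shows that $F$ is nearly stationary only after the whole tree has been solved.

\begin{lemma}\label{lem:land}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Suppose that for all $j$, all $i$ and all $\kappa\in\K_j\cup\{0\}$,
\begin{equation}\label{test}
\ip{\nabla_{v_j^i}F(v)}{v_j^i-\kappa}\le c_0\,2^jj^{-11}\big(1+\|v_j^i\|\big).
\end{equation}
Then $v$ hits the exit key of the root.
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $c_0$. If $\|v_j^i\|>7$, then \eqref{gradF} gives $\ip{\nabla_{v_j^i}F}{v_j^i}\ge3\cdot2^j\|v_j^i\|$, contradicting \eqref{test} with $\kappa=0$. So every block has norm at most $7$, and every $q_\nu^i$ is at most $169$.

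Apply \eqref{test} with $\kappa=\kappa_\nu^i$, where $\nu$ has level $j$. In \eqref{gradF}, the node $\nu$ contributes $2b_\nu^iq_\nu^i$ to the inner product. The other nodes contribute at least $-C2^j(1-\pi_\nu)$, and the last term contributes a nonnegative amount. Therefore
\begin{equation}\label{small}
1-\pi_\nu\le c_0j^{-11}\quad\Longrightarrow\quad b_\nu^iq_\nu^i\le Cc_02^jj^{-11}\quad(i=1,2).
\end{equation}

Walk down from the root as follows. Stop at $\nu$ if $\gamma_\nu\ge1/2$. Otherwise go to $\nu1$ if $\alpha_\nu\ge1/2$, and to $\nu0$ if not. The walk stops at a leaf at the latest.

We claim that every visited node of level $j\ge1$ has $1-\pi_\nu\le c_0j^{-11}$. This holds at the root. Suppose it holds at a node $\nu$ of level $j\ge2$ where the walk does not stop. Then $\pi_\nu\ge1/2$ and $1-\gamma_\nu\ge1/2$, so \eqref{coef} gives $b_\nu^i\ge\sigma_j|\psi'(q_\nu^i)|/8$. As $\psi'$ vanishes below $1$, \eqref{small} yields $|\psi'(q_\nu^i)|\le Cc_0j^{-9}$ for $i=1,2$. By \eqref{gate},
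\[
\gamma_\nu+\min\{\alpha_\nu,1-\alpha_\nu\}\le Cc_0^{4/3}j^{-12}\le c_0j^{-12}
\]
if $c_0$ is small enough. The next node $\mu$ thus has $1-\pi_\mu\le c_0(j^{-11}+j^{-12})\le c_0(j-1)^{-11}$. This proves the claim.

Suppose the walk stops at a child of a node $\nu$ of level $j$. Put $i=1$ if that child is $\nu0$, and $i=2$ if it is $\nu1$. In the first case $\alpha_\nu<1/2$, and in both cases $\gamma_\nu<1/2$. So $q_\nu^i>1$. The last term of the corresponding line of \eqref{coef} gives
\[
b_\nu^iq_\nu^i\ge\frac{\sigma_jh'(q_\nu^i)}{16}\ge\frac{2^jj^{-2}}{16\cdot170^2},
\]
which contradicts \eqref{small} if $c_0$ is small enough. Hence the walk stops at the root, and $\gamma_{\mathrm{root}}\ge1/2$.
\end{proof}

The codebooks at low levels are small, so an algorithm will sometimes guess a key. We show that the total gain from guessing is small.

\begin{lemma}\label{lem:hide}
Choose all keys independently and uniformly from their codebooks. For any deterministic algorithm making local queries to $G$, the probability that one of its first $2^{J-1}$ queries hits the exit key of the root is at most $1/16$.
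\end{lemma}

\begin{proof}
For a node $\nu$ of level $j$, consider deterministic algorithms that make an infinite sequence of local queries to $G_\nu(\cdot\,;0)$. We extend each algorithm arbitrarily to inconsistent sequences of answers. Let $T$ be the index of the first query that hits the exit key of $\nu$, with $T=1$ at a leaf. Let $Q_j$ be the infimum of $\E\min\{T,2^j\}$ over all algorithms. Then $Q_0=1$.

Fix an algorithm for a node $\nu$ of level $j\ge1$. We compare its true run with a modified run in two phases.
\begin{enumerate}
\item In the first phase, answer according to \eqref{rec} with $\alpha_\nu$ and $\gamma_\nu$ replaced by $0$. The phase ends with the first query that hits the exit key of $\nu0$. Let $T_0$ be its length.
\item In the second phase, answer according to \eqref{rec} with $\gamma_\nu$ and $h(q_\nu^2)$ replaced by $0$. The phase ends with its first query that hits the exit key of $\nu1$. Let $T_1$ be its length.
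\end{enumerate}
If the children are leaves, each phase is one query. If $T_0=\infty$, put $T_1=\infty$.

By \eqref{affine}, every answer before query $T_0$ is the germ of $G_{\nu0}(\cdot\,;0)$ plus a known constant. So the queries of the first phase are those of an algorithm for $\nu0$, and they are independent of $\kappa_\nu^1$. Given $\kappa_\nu^1$ and the keys in the subtree of $\nu0$, the queries of the second phase are those of an algorithm for $\nu1$. Hence
\[
\E\min\{T_0+T_1,2^j\}\ge\E\min\{T_0,2^{j-1}\}+\E\min\{T_1,2^{j-1}\}\ge2Q_{j-1}.
\]

The whole modified run is independent of $\kappa_\nu^2$. Let $\mathcal B$ be the event that, among its first $2^j$ queries, some query of the first phase hits $\kappa_\nu^1$ or some query hits $\kappa_\nu^2$. By \eqref{code}, a block is within $\sqrt2$ of at most one codeword. So $\Pr(\mathcal B)\le2\cdot2^j/4^{j+3}=2^{-j}/32$.

Outside $\mathcal B$, the definition of the phases and \eqref{affine} show that the modified answers before query $\min\{T_0+T_1,2^j\}$ are the true answers. The two runs then agree up to and including that query, and none of these queries hits $\kappa_\nu^2$. It follows that
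\[
Q_j/2^j\ge Q_{j-1}/2^{j-1}-2^{-j}/32 .
\]
Thus $Q_J\ge\frac{31}{32}2^J$. Markov's inequality for $2^J-\min\{T,2^J\}$ completes the proof.
\end{proof}

Level $j$ changes the value of $F$ by about $2^j$, so we give it a length scale proportional to $2^{j/3}$. The resulting smoothness constants do not grow with the number of levels.

\begin{lemma}\label{lem:scale}
Let $R>0$ and $R_j=2^{j/3}R$, and suppose $R_J\le1$. Define $\widehat F(w)=R^3F(v)$, where $v_j^i=w_j^i/R_j$. Then $\widehat F$ is twice continuously differentiable. On the unit ball, its gradient, its Hessian and the Lipschitz constant of its Hessian are bounded by an absolute constant.
\end{lemma}

The proof is in Appendix~\ref{app:scale}.

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that the following holds. Let $0<\eps\le\eps_0$, $n\ge\log^3(1/\eps)$ and $D\ge\eps$. There are a point $x^0\in\Delta_n$ and a finite family of functions $f\in\F$, each with $f(x^0)-\min_{\Delta_n}f\le D$, such that any randomized algorithm making at most
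\[
c\,\min\{D,\omega^{3/2}\}\,\eps^{-3/2}
\]
local queries outputs an $\eps$-SOSP of \eqref{S} with probability at most $1/16$ on some member of the family.
\end{theorem}

The proof treats low and high levels differently. A low level has small slopes but few coordinates. We force mass onto these coordinates, so that the first inequality in \eqref{kkt} detects the slopes. A high level has too many coordinates for that. Its slopes, however, are large enough for the second inequality in \eqref{kkt}.

\begin{proof}
Let $\Gamma\ge1$ be an absolute constant, to be fixed in Step 5. The constants $C$ below do not depend on $\Gamma$. We choose $\eps_0$ last, and ``for small $\eps$'' refers to that choice.

\medskip\noindent\textbf{Step 1: parameters and codebooks.}
Put
\[
m=\lfloor n^{1/4}\rfloor,\qquad s=\Big\lceil\frac{12\ell+24}{\log m}\Big\rceil,\qquad R=\Gamma\sqrt\eps,\qquad R_j=2^{j/3}R .
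\]
For small $\eps$ we have $m\ge16$ and $s\le C/\omega\le C\ell$. Let $J$ be the largest integer with
\[
R_J^3\le\min\{D/6,\ (200\sqrt s)^{-3}\}.
\]
Then
\begin{equation}\label{sizeJ}
2^J\ge\frac{\min\{D,\omega^{3/2}\}}{C\,\Gamma^3\eps^{3/2}},
\end{equation}
and $2\le J\le3\ell/2$ for small $\eps$.

Call level $j$ \emph{low} if $R_j\le\eps^{1/12}$, and \emph{high} otherwise. At a low level take $n_j=2j+6$. A maximal $3$-separated subset of the ball of radius $6$ has at least $2^{n_j}=4^{j+3}$ points, by comparing volumes. This gives \eqref{code}.

At a high level take $n_j=sm$. At most $2^sm^{s/2}$ words in $\{1,\dots,m\}^s$ differ from a given word in fewer than $s/2$ places. Greedy selection therefore gives at least
\[
(\sqrt m/2)^s\ge m^{s/4}\ge2^{3\ell+6}\ge4^{j+3}
\]
words that differ pairwise in at least $s/2$ places. Encode a word $(a_1,\dots,a_s)$ as $3s^{-1/2}(e_{a_1},\dots,e_{a_s})\in\R^{sm}$. This gives \eqref{code}, with $\|\kappa\|_1=3\sqrt s$.

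Let $N=2\sum_jn_j$ be the dimension of $w$. Since $n\ge\ell^3$, we have $N\le C\ell^2n^{1/4}\le n/2$ for small $\eps$. Since $\sum_jR_j\le5R_J$, we also have, for small $\eps$,
\begin{equation}\label{keymass}
2\sum_{j=1}^JR_j\max_{\kappa\in\K_j}\|\kappa\|_1\le30\sqrt s\,R_J+C\ell^{3/2}\eps^{1/12}\le\frac14 .
\end{equation}

\medskip\noindent\textbf{Step 2: the functions.}
For a coordinate $r\in\{1,\dots,N\}$ of $w$, put $\eta_r=j^{-3}/100$ if $r$ belongs to a low level $j$, and $\eta_r=0$ otherwise. Then
\begin{equation}\label{etamass}
\sum_r\eta_r\le\sum_{j\ge1}\frac{4j+12}{100j^3}\le\frac14 .
\end{equation}
Split the first $2N$ entries of $x\in\R^n$ into $x^+,x^-\in\R^N$, put $w=x^+-x^-$, and define
\[
f_0(x)=\widehat F(w)+\sum_{r=1}^N\big(\eta_r-x_r^+-x_r^-\big)_+^3 .
\]
On $\Delta_n$ we have $\|w\|\le1$, and the terms of the sum involve disjoint pairs of variables. By Lemma~\ref{lem:scale}, there is an absolute constant $\Lambda\ge1$ with $f:=f_0/\Lambda\in\F$. Our family consists of these functions, one for each choice of keys.

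Let $x^0\in\Delta_n$ be any fixed point with $x_r^+=x_r^-\ge\eta_r/2$ for all $r$. Then $f_0(x^0)\le R^3V_J\le6R_J^3\le D$. As $f_0\ge0$, the initial gap is at most $D$.

\medskip\noindent\textbf{Step 3: at an $\eps$-SOSP all partial derivatives are small.}
Let $z$ be an $\eps$-SOSP for $f$, and let $x=z\odot z$. From now on $\lambda$ and $\beta$ refer to $f_0$. Lemma~\ref{lem:kkt} gives
\begin{equation}\label{kkt0}
\sum_ix_i\beta_i^2\le C\eps^2,\qquad \min_i\beta_i\ge-C\sqrt\eps .
\end{equation}
Put $\phi=\nabla\widehat F(w)$ and $\xi_r=3(\eta_r-x_r^+-x_r^-)_+^2$. Then $\partial f_0/\partial x_r^\pm=\pm\phi_r-\xi_r$.

By \eqref{gradF}, each block of $\phi$ is a nonnegative multiple of $w_j^i-y_j^i$ for some $y_j^i\in R_j\conv(\K_j\cup\{0\})$. By \eqref{keymass}, the vector $y$ formed by these blocks has $\|y\|_1\le1/4$.

Call a coordinate of $x$ \emph{descending} if the partial derivative of $f_0$ in it is negative. In the pair $(x_r^+,x_r^-)$, the mass on descending coordinates exceeds the remaining mass by at most $\eta_r+|y_r|$. Indeed, if $\xi_r>0$, the whole pair has mass below $\eta_r$. If $\xi_r=0$ and $\phi_r<0$, only $x_r^+$ is descending, and $x_r^+-x_r^-<y_r$. The case $\xi_r=0<\phi_r$ is symmetric, and if $\xi_r=\phi_r=0$ neither coordinate is descending.

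Sum over $r$, using \eqref{etamass} and the fact that the last $n-2N$ coordinates are not descending. We find that the coordinates that are not descending carry mass at least $1/4$. If $\lambda<0$, then $\beta_i\ge|\lambda|$ on all of them. So \eqref{kkt0} forces $\lambda\ge-C\eps$. Every partial derivative $\lambda+\beta_i$ is therefore at least $-C\sqrt\eps$, which means that
\begin{equation}\label{coarse}
|\phi_r|+\xi_r\le C\sqrt\eps\qquad\text{for all }r.
\end{equation}

In the next two steps we verify \eqref{test}, using $\nabla_{v_j^i}F=2^jR_j^{-2}\phi_j^i$.

\medskip\noindent\textbf{Step 4: high levels.}
For $\kappa\in\K_j\cup\{0\}$ we have $\|w_j^i-R_j\kappa\|_1\le2$. By \eqref{coarse} and $R_j^3>\eps^{1/4}$,
\[
\ip{\nabla_{v_j^i}F}{v_j^i-\kappa}=2^jR_j^{-3}\ip{\phi_j^i}{w_j^i-R_j\kappa}\le C2^j\eps^{1/4}.
\]
Since $j\le3\ell/2$, this implies \eqref{test} for small $\eps$.

\medskip\noindent\textbf{Step 5: low levels.}
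Put $\eta=j^{-3}/100$, so that $\eta\ge1/(C\ell^3)$. If $\|w_j^i\|>6R_j$, taking the inner product of \eqref{gradF} with $v_j^i$ shows that $\|\phi_j^i\|\ge3(\|w_j^i\|-6R_j)^2$. By \eqref{coarse}, $\|\phi_j^i\|\le C\sqrt{\ell\eps}$. Hence, for small $\eps$,
\[
\|w_j^i\|\le6\eps^{1/12}+C(\ell\eps)^{1/4}\le\eta/4 .
\]
For each $r$ in this block, \eqref{coarse} also gives $x_r^++x_r^-\ge\eta-C\eps^{1/4}\ge3\eta/4$. Thus both $x_r^+$ and $x_r^-$ are at least $\eta/4$.

Now $\phi_r$ is half the difference of the two corresponding entries of $\beta$. So \eqref{kkt0} gives the sharper bound $\|\phi_j^i\|\le C\eps/\sqrt\eta\le Cj^{3/2}\eps$. For $\kappa\in\K_j\cup\{0\}$ it follows that
\[
\ip{\nabla_{v_j^i}F}{v_j^i-\kappa}\le C\,2^j\,\frac{j^{3/2}}{\Gamma^22^{2j/3}}\big(1+\|v_j^i\|\big).
\]
As $\sup_jj^{25/2}2^{-2j/3}<\infty$, we can fix the absolute constant $\Gamma$ so that \eqref{test} holds.

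\medskip\noindent\textbf{Step 6: counting queries.}
By Lemma~\ref{lem:land}, the point $v$ associated with any $\eps$-SOSP hits the exit key of the root. The function $f$ depends on the keys only through $G$, so one local query to $G$ simulates one local query to $f$.

Consider an algorithm that makes fewer than $2^{J-1}$ queries, and count its output as one more query. For each value of its random seed, Lemma~\ref{lem:hide} bounds its success probability over random keys by $1/16$. By averaging, some fixed choice of keys gives success probability at most $1/16$. The theorem now follows from \eqref{sizeJ}.
\end{proof}

\begin{corollary}
Let $0<\eps\le\eps_0$, $n\ge\log^3(1/\eps)$ and $D\ge\eps$. Consider finding an $\eps$-SOSP of \eqref{S} with probability at least $1/2$, for $f\in\F$, given a point $x^0$ with $f(x^0)-\min_{\Delta_n}f\le D$. The worst-case query complexity is
\[
\Theta\big(\min\{D,\omega^{3/2}\}\,\eps^{-3/2}\big),
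\]
both for deterministic first-order algorithms and for randomized algorithms with local queries.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:qn}, \ref{thm:warm} and \ref{thm:lower}, noting that $\eps^{-1/2}\le D\eps^{-3/2}$.
\end{proof}

The case $D=2$ places no restriction on $x^0$ and gives the theorem of the introduction.

\section{Conclusion}

For $f\in\F$, small $\eps$ and $n\ge\log^3(1/\eps)$, we determined the number of queries needed to reach an $\eps$-second-order stationary point after the Hadamard parametrization. In this range the parametrization makes gradients as informative as Hessians, and random perturbations are not needed to leave saddle points. Our bounds concern stationarity on the sphere, which by Lemma~\ref{lem:kkt} controls the sign of the simplex multipliers to order $\sqrt\eps$. They do not address unweighted KKT residuals of order $\eps$. We leave open the range $n<\log^3(1/\eps)$, and whether $O(\eps^{-3/2})$ gradients suffice with only $O(n)$ arithmetic per query.

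\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $\varphi(u)=u\odot u/\|u\|^2$, which maps $\R^n\setminus\{0\}$ to $\Delta_n$. Since $\|a\odot b\|_1\le\|a\|\|b\|$, the product rule shows that on $\{\|u\|\ge1\}$ the first three derivatives of $\varphi$ are bounded by an absolute constant, as multilinear maps from $\ell_2$ to $\ell_1$.

On the subspace $z^\perp$ put $\hat g(d)=f(\varphi(z+d))$, and note that $\|z+d\|\ge1$ there. We have
\[
\nabla^2\hat g(d)[a,a]=\ip{\nabla f}{\mathrm D^2\varphi[a,a]}+\ip{\mathrm D\varphi[a]}{\nabla^2f\,\mathrm D\varphi[a]} .
\]
Measure $\nabla f$ in $\ell_\infty$, $\nabla^2f$ in the spectral norm, and the derivatives of $\varphi$ as above. By \eqref{class} and $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$, every factor is bounded and Lipschitz in $d$ with absolute constants. Hence $\nabla^2\hat g$ is $C$-Lipschitz.

The expansion $\varphi(z+d)=x+2z\odot d+d\odot d-\|d\|^2x+O(\|d\|^3)$ shows that $\nabla\hat g(0)=\grad g(z)$ and $\nabla^2\hat g(0)=\Hess g(z)$ on $z^\perp$. Taylor's theorem now gives \eqref{sa}.

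The differential of $d\mapsto z'$ maps $z^\perp$ onto $(z')^\perp$, and its singular values are at least $(1+\|d\|^2)^{-1}$. So $\|\grad g(z')\|\le(1+\|d\|^2)\|\nabla\hat g(d)\|$, and Taylor's theorem gives \eqref{sb}.

Finally, the matrices $P$, $Z$, $\diag(\beta)$ and $\nabla^2f(x)$ in \eqref{riem} are bounded and Lipschitz in $z$ in the spectral norm, with absolute constants. Since $\|z'-z\|\le\|d\|$, this gives \eqref{sc}. \qed

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

\paragraph{Mixed derivatives of $G$}
Let $\partial$ be a composition of one, two or three directional derivatives in $v$, each along a unit vector supported in a single level. Suppose that it involves $k$ distinct levels, the lowest being $l$. We claim that for an absolute constant $C_1\ge1$,
\begin{equation}\label{mixed}
|\partial G_\nu(v;\tau)|\le C_1^k\,2^l
\end{equation}
for every node $\nu$, of level $j$ say, and every fixed $\tau\in[0,\sigma_{j+1}]$.

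The left side is zero if $\partial$ involves a level above $j$. Otherwise we use induction on $j$. The functions $\alpha_\nu$, $\gamma_\nu$ and $h(q_\nu^i)$ depend only on level $j$. They and their first three derivatives are bounded by an absolute constant, in any dimension. There are three cases.
\begin{enumerate}
\item Suppose $j=l$. Expand the children in \eqref{rec} by \eqref{affine}. As a function of the level-$j$ blocks, $G_\nu$ is then a polynomial of degree at most three in the four functions just listed, with coefficients at most $C2^j$. This gives \eqref{mixed}.
\item Suppose $j>l$ and $\partial$ does not involve level $j$. Then
\[
\partial G_\nu=(1-\gamma_\nu)\big(\alpha_\nu\,\partial G_{\nu1}+(1-\alpha_\nu)\,\partial G_{\nu0}\big),
\]
where the second arguments of the children are held fixed. The bound is inherited without loss.
\item Suppose $j>l$ and $\partial$ involves level $j$. Write $\partial=\partial''\partial'$, where $\partial''$ collects the derivatives at level $j$. The formula in the second case holds for $\partial'$. By \eqref{affine}, each child $\mu$ enters it through $\partial'G_\mu(v;0)+\sigma_jh(q_\nu^i)\,\partial'\gamma_\mu$. Here $|\partial'G_\mu(v;0)|\le C_1^{k-1}2^l$. The term $\partial'\gamma_\mu$ vanishes unless $l=j-1$, in which case $\sigma_j|\partial'\gamma_\mu|\le C2^l$. Applying $\partial''$ gives $|\partial G_\nu|\le C\,C_1^{k-1}2^l$. This proves \eqref{mixed} if $C_1\ge C$.
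\end{enumerate}

\paragraph{Summing over levels}
Let $\widehat G(w)=R^3G(v)$ and $p\in\{1,2,3\}$. Consider a $p$-th derivative of $\widehat G$ along unit vectors at levels $l_1,\dots,l_p$ with minimum $l$. By \eqref{mixed}, its absolute value is at most
\[
\frac{CR_l^3}{R_{l_1}\cdots R_{l_p}}=CR_l^{3-p}\prod_{i=1}^p2^{-(l_i-l)/3}.
\]
Let $u$ be a unit vector whose part at level $l$ has norm $a_l$, and put $\bar a_l=\sum_{j\ge l}2^{-(j-l)/3}a_j$. Young's convolution inequality gives $\sum_l\bar a_l^2\le C$. Expanding $u$ by levels,
\[
|\mathrm D^p\widehat G(w)[u,\dots,u]|\le C\sum_lR_l^{3-p}\,\bar a_l^{\,p}\le C .
\]
For $p=3$ the last step uses $\sum_l\bar a_l^3\le(\sum_l\bar a_l^2)^{3/2}$. For $p\le2$ it uses $\sum_lR_l\le5$. By polarization, the first three derivatives of $\widehat G$ are bounded by an absolute constant.

\paragraph{The penalty}
The difference $\widehat F-\widehat G$ is the sum of the functions $(\|w_j^i\|-6R_j)_+^3$, which involve disjoint blocks. For $a>0$, the function $u\mapsto(\|u\|-a)_+^3$ is $C^2$ and vanishes for $\|u\|\le a$. For $\|u\|>a$ its third derivative is at most $C(1+t+t^2)\le3C$ in norm, where $t=(\|u\|-a)/\|u\|$. So its Hessian is Lipschitz with an absolute constant. The same holds for the sum, whose Hessian is block diagonal. The gradient and Hessian of the sum vanish at $0$, so they are bounded by an absolute constant on the unit ball. \qed

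\end{document}
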